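# On the Typical Stepsize Ratio of Gradient Descent Ascent: A High-Dimensional Local Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Farnia, Das and Jadbabaie (2022) showed that Gradient Descent Ascent (GDA) converges locally to a Stackelberg equilibrium once the stepsize ratio exceeds the condition number $\kappa$ of the max player, and that some games require this ratio. Yet equal stepsizes often work in large, badly conditioned games. We show that the barrier $\kappa$ is atypical. We keep both players' own Hessians arbitrary and make only the coupling between them random. Unless a positive fraction of the max player's directions is flat, the critical ratio stays bounded as the dimension grows, however fast $\kappa$ diverges. Above it, the local rates of GDA and extra-gradient are also independent of $\kappa$. For Gaussian coupling, we locate the critical ratio by an explicit scalar criterion, derived from a limit law for the non-real eigenvalues of the game Jacobian. When the max player is uniformly ill-conditioned, the critical ratio is $O(1)$, $\Theta(\kappa^{2/3})$ or $\Theta(\kappa)$, according to whether the min player's average curvature is positive, zero or negative.

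## 1 Introduction

Generative adversarial networks (GANs) are trained by applying gradient methods to a nonconvex-nonconcave problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x;y)$$
in which both dimensions are large. The basic method is GDA, and its behavior depends on the ratio $r=\eta_y/\eta_x$ of the two stepsizes.

Lin et al. (2020) proved convergence in the nonconvex-strongly-concave case with $r=\Theta(\kappa^2)$. Li et al. (2022) set out to reconcile this with the ratios of order one used in practice. They found that the worst-case threshold for local convergence is exactly $\kappa$. This still leaves the original discrepancy, because one nearly flat direction makes $\kappa$ enormous, and a large model can be expected to have such directions. One of their own random quadratic examples converges far below the threshold. Since their bound is attained, no worst-case analysis of the same class can explain this. We therefore ask:

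*Which stepsize ratio does a typical high-dimensional Stackelberg equilibrium need, and which features of the game determine it?*

We answer this question when the mixed Hessian block $\nabla^2_{xy}f$ is random. The hard example of Li et al. pairs one concave direction of the min player with one nearly flat direction of the max player, and the pair oscillates with growing amplitude. Under random coupling, each oscillation spreads over many directions of both players. Its damping is then a weighted average of their curvatures. Our main technical result, Theorem 5.2, computes this damping exactly.

### 1.1 Summary of main contributions

- We give a finite-dimensional bound on the critical ratio that ignores the smallest eigenvalues of the max player's curvature (Theorem 4.1).
- For Gaussian coupling and arbitrary spectra, we bound the critical ratio from both sides by the strict and non-strict forms of one explicit inequality. The sign of a single number $\Gamma$ decides whether the ratio stays bounded (Theorem 4.2).
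- We identify the three regimes $O(1)$, $\Theta(\kappa^{2/3})$ and $\Theta(\kappa)$, with exact leading constants in the last two (Corollary 4.3).
- We obtain stepsizes and local rates for GDA and extra-gradient (EG) that do not depend on $\kappa$ (Theorem 4.4).
- We exhibit games that are strongly concave in the *min* variable, have arbitrarily large $\kappa$, and have critical ratio tending to about $0.116$. Rotating their coupling raises it to at least $\kappa/20$ (Section 6).

## 2 Related work

**Stepsize ratios for GDA.** Jin et al. (2020) related the stable points of GDA to local minimax points as $r\to\infty$. Fiez and Ratliff (2020) showed that a finite ratio suffices. They compute it for a given game by detecting eigenvalues that cross the imaginary axis, an idea we also use. Li et al. (2022) determined the worst case. Under a Polyak–Łojasiewicz condition, Ha (2026) showed that a ratio of order $\kappa^2$ is necessary for global guarantees. None of these works determines the ratio needed by a typical game.

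**Random games.** The closest work is Wang and Chizat (2023). They found that random singular vectors in the coupling make the convergence rate depend on average curvature. They consider local Nash equilibria, where the Jacobian has no eigenvalue with negative real part at any ratio. Their rate is an expansion for vanishing curvature, with $n=m$ fixed. We treat Stackelberg equilibria, where stability itself is in question, and allow curvature and coupling of the same size. Domingo-Enrich et al. (2021) study average-case acceleration for normal Jacobians.

**Random matrices.** Feinberg and Riser (2021) study matrices with the same indefinite symmetry as our Jacobian, in ensembles where all blocks are Gaussian. Hall and Ho (2020) use the functions of Biane (1997) to compute the Brown measure of a self-adjoint element plus an imaginary semicircular one. Our limit law is a two-block relative of theirs, and its density is likewise constant in the vertical direction. Our proofs use Girko's Hermitization, the comparison theorems of Bandeira et al. (2023), and a Fock space factorization in the spirit of Lehner (1999).

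## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $N=n+m$. Scalars added to matrices stand for multiples of the identity. "W.h.p." means with probability tending to one as $N\to\infty$. The letter $K$ denotes constants independent of $N$.

### 3.1 Problem setup

Let $f$ be twice continuously differentiable, with a stationary point $z^*$ at which
$$\nabla^2f(z^*)=\begin{pmatrix}C&B\\B^\top&-A\end{pmatrix},\qquad A\succ0,\qquad \|A\|,\|C\|\le L.$$
Put
$$S_\delta=C+B(A+\delta)^{-1}B^\top.$$
The point $z^*$ is a *differential Stackelberg equilibrium* if $S_0\succ0$. Let $\mu=a_1\le\dots\le a_m$ be the eigenvalues of $A$, and let $\kappa=L/\mu$. We use coordinates in which $A$ and $C$ are diagonal, and write $B_j$ for the $j$th column of $B$.

**Learning dynamics.** GDA takes the step $(-\eta_x\nabla_xf,\ \eta_y\nabla_yf)$. EG takes the same step with the gradients evaluated at the GDA update. After rescaling $y$ by $r^{-1/2}$, their linearizations at $z^*$ are $I-\eta_xJ_r$ and $I-\eta_xJ_r+\eta_x^2J_r^2$, where
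$$J_r=\begin{pmatrix}C&\sqrt r\,B\\-\sqrt r\,B^\top&rA\end{pmatrix}.$$
Call $J_r$ *stable* if all its eigenvalues have positive real part. Both methods then converge locally for small $\eta_x$. An eigenvalue with negative real part makes $z^*$ unstable for GDA at every $\eta_x>0$. The *critical ratio* is
$$r^*=\sup\{r>0:J_r\text{ is not stable}\}.$$
Throughout, $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Li et al. (2022) proved that $r^*\le\kappa$ whenever $S_0\succ0$ and $\|B\|\le L$, and that equality can hold.

### 3.2 The random model

All our asymptotic results use the following two assumptions.

**Assumption 3.1.**

1. $n/N\to\alpha\in(0,1)$. We put $\beta=1-\alpha$.
2. $A$ and $C$ are deterministic. Their empirical eigenvalue distributions converge weakly to $\nu_A$ and $\nu_C$, which are not both point masses.
3. There are compact sets $\Lambda_A\subset[0,L]$ and $\Lambda_C\subset[-L,L]$ whose every neighborhood eventually contains the spectrum of $A$ and of $C$, respectively.
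4. The entries of $B$ are independent $\mathcal N(0,b^2/N)$, with $b>0$ fixed.

Item 3 always holds with the full intervals. If there are no outlying eigenvalues, it holds with the supports of $\nu_A$ and $\nu_C$. No lower bound on $\mu$ is assumed. We write $\bar c$ and $\sigma^2$ for the mean and variance of $\nu_C$.

**Assumption 3.2.** For some fixed $\delta>0$, we have $S_\delta\succ\delta I$ w.h.p.

This says that the equilibrium is Stackelberg with a margin. When $\nu_A(\{0\})=0$, it follows from the usual condition that $S_0\succeq\mu_xI$ w.h.p. for a fixed $\mu_x>0$; see Remark 1.

### 3.3 The damping profile

Fix $r>0$ and attach a measure, a set and a variance to each player:
$$(\nu_x,\Lambda_x,t_x)=(\nu_C,\ \Lambda_C,\ \alpha b^2r),\qquad(\nu_y,\Lambda_y,t_y)=(\nu_{rA},\ r\Lambda_A,\ \beta b^2r).$$
Here $\nu_{rA}$ is the image of $\nu_A$ under $a\mapsto ra$. For either player, omitting the subscript, define
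$$F(\omega)=t\int\frac{d\nu(c)}{\omega-c},\qquad P(\omega)=t\int\frac{d\nu(c)}{|\omega-c|^2},\qquad H(\omega)=\omega+F(\omega).$$
Note that $\operatorname{Im}H(\omega)=(1-P(\omega))\operatorname{Im}\omega$ and $|F|^2\le tP$.

**Fact 3.3 (Biane, 1997).** For each real $s$ there is exactly one $\zeta(s)=u(s)+iV(s)$ with $V(s)\ge0$, $P(\zeta(s))\le1$ and $H(\zeta(s))=s$. The function $\zeta$ is continuous, and $u$ is an increasing homeomorphism of $\mathbb R$. The free convolution of $\nu$ with the semicircle law of variance $t$ has density $V/(\pi t)$, and its Cauchy transform has boundary value $(s-\zeta(s))/t$.

For each player, let
$$\mathcal K=\{s:\ P(\zeta(s))=1\ \text{ or }\ \zeta(s)\in\Lambda\}.$$
This set contains $\{V>0\}$. When $\Lambda=\operatorname{supp}\nu$, it is the support of the free convolution. Define the *damping profile* and the *overlap* by
$$\varphi_r(s)=u_x(s)+u_y(s)-s,\qquad\mathcal O_r=\{s:V_x(s)>0,\ V_y(s)>0\},$$
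and put
$$\gamma(r)=\inf_{\mathcal K_x\cap\mathcal K_y}\varphi_r,\qquad\gamma^\circ(r)=\inf_{\mathcal O_r}\varphi_r.$$

## 4 Main results

### 4.1 A finite-dimensional bound on the stepsize ratio

Our first result needs neither assumption above. Let $\kappa_j=L/a_{j+1}$ be the condition number after discarding the $j$ smallest eigenvalues of $A$, with $\kappa_j=1$ for $j\ge m$. Put $\bar\kappa=\kappa_{\lfloor n/2\rfloor}$.

**Theorem 4.1.** Let $A$ and $C$ be deterministic. Let the columns $B_j$ be independent, almost surely nonzero, and rotation invariant in law. Fix $0<\mu_x\le L$, and set
$$\kappa_x=L/\mu_x,\qquad k=\left\lfloor\frac{n}{32\kappa_x\bar\kappa}\right\rfloor.$$
Outside an event of probability at most $\exp(-n/(40\kappa_x\bar\kappa))$, the conditions $\|B\|\le L$ and $S_0\succeq\mu_xI$ imply
$$r^*\le2\kappa_x\kappa_k^2.$$
They also imply $S_\delta\succ\delta I$ for $\delta=\mu_x/(8\kappa_k)$.

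**Remark 1.** Suppose $n/N\to\alpha$ and $\nu_A$ has no atom at zero. Then $\bar\kappa$ and $\kappa_k$ stay bounded even if $\kappa=e^N$. So $r^*$ is bounded, and $\delta$ is bounded away from zero. The columns may have different lengths, so flat directions may also be weakly coupled.

### 4.2 The critical ratio in high dimension

Define
$$r_-=\sup\{r:\gamma^\circ(r)<0\},\qquad r_+=\sup\{r:\gamma(r)\le0\},$$
$$\Gamma=\bar c+\beta b^2\int_{(0,L]}\frac{d\nu_A(a)}a\ \in(-\infty,\infty].$$
The number $\Gamma$ is the average eigenvalue of $S_0$ after the asymptotically flat directions of the max player are deleted.

**Theorem 4.2.** Under Assumptions 3.1 and 3.2:

1. For every $r<r_-$, we have $r^*>r$ w.h.p.
2. If $\Gamma>0$, then $r_+<\infty$, and for every $r>r_+$ we have $r^*<r$ w.h.p.
3. If $\Gamma<0$, then $r_-=\infty$, so $r^*\to\infty$ in probability.
4. If $\nu_A(\{0\})=0$ or $\bar c>0$, then $\Gamma>0$.

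**Remark 2.** When $\Gamma>0$ and $r_-=r_+$, the critical ratio converges in probability to their common value. Without outliers, the two can differ only through a tangency. Either the two free convolutions touch somewhere without overlapping there, or $\gamma$ reaches zero without becoming negative. We do not rule out such tangencies for all spectra.

Any divergence of the critical ratio therefore requires a positive fraction of flat directions. The next result treats the extreme case in which all directions are nearly flat.

**Corollary 4.3.** Let $A=\mu I$, $\Lambda_A=\{\mu\}$, $\alpha<1/2$ and $\sigma^2>0$ in Assumption 3.1. For small $\mu$, Assumption 3.2 holds and $\Gamma>0$. As $\kappa=L/\mu\to\infty$, both $r_-$ and $r_+$ equal
$$\begin{cases}O(1)&\text{if }\bar c>0,\\[4pt](1+o(1))\left(\dfrac{2\sigma^2}{\sqrt\alpha\,bL}\right)^{2/3}\kappa^{2/3}&\text{if }\bar c=0,\\[10pt](1+o(1))\,\dfrac{|\bar c|}L\,\kappa&\text{if }\bar c<0.\end{cases}$$
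The first bound holds for every $A$ and $\alpha$: if $\bar c>0$, then
$$r_+\le\frac{\max\{16L^2,\ 256\sigma^4/\bar c^2\}}{\alpha b^2}.$$

The middle case includes every nondegenerate $\nu_C$ that is symmetric about zero.

### 4.3 Convergence rate of GDA and EG

**Theorem 4.4.** Under Assumptions 3.1 and 3.2, suppose $\Gamma>0$ and fix $r>r_+$. There are $\eta_0,c_0>0$, depending only on $r$, $\delta$, $L$ and the limiting data, such that the following hold w.h.p. for all $0<\eta_x\le\eta_0$.

1. GDA and EG converge linearly to $z^*$ from a neighborhood of it.
2. If $\beta\nu_A(\{0\})<\alpha$, both linearizations have spectral radius at most $1-c_0\eta_x$.

The condition in part 2 says that the max player has proportionally fewer flat directions than the min player has variables. With $\eta_x=\eta_0$, the iteration count as $\epsilon\to0$ is then $O(\log(1/\epsilon))$, with leading constant independent of $\kappa$ and $N$. The worst-case constant of Li et al. is of order $\kappa\kappa_x$. We make no uniformity claim about the neighborhood or the initial transient.

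## 5 Analysis through the non-real spectrum

### 5.1 Loss of stability is oscillatory

The following lemma is deterministic.

**Lemma 5.1.** Suppose $S_0\succ0$.

1. If $r^*>0$, then $J_{r^*}$ has an eigenvalue $i\tau$ with $\tau>0$.
2. Let $\lambda$ be a non-real eigenvalue of $J_r$. Any eigenvector $(x,y)$ can be scaled so that $\|x\|=\|y\|=1$. Then
$$x^*Cx+r\,y^*Ay=2\operatorname{Re}\lambda,\qquad|\operatorname{Im}\lambda|\le\sqrt r\,\|B\|.$$
3. If also $\operatorname{Re}\lambda\ge0$, then for every $\theta>0$,
$$x^*S_{|\lambda|^2/(r\theta)}\,x\le2\operatorname{Re}\lambda+\theta.$$
In particular, if $S_\delta\succ\delta I$, every imaginary eigenvalue has modulus greater than $\delta\sqrt r$.
4. Suppose $\operatorname{Re}\lambda=0$. Let $\tilde S=C+\sum_{j\in\mathcal I}B_jB_j^\top/a_j$, where $a_j\ge\theta>0$ for all $j\in\mathcal I$. Then
$$x^*\tilde Sx\le\frac{L\|B\|^2}{r\theta^2}.$$

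We thus only need the spectrum away from the real axis. This matters because real eigenvalues can be arbitrarily close to zero.

### 5.2 The limit law

**Theorem 5.2.** Under Assumption 3.1, $\varphi_r$ is smooth on $\mathcal O_r$, with $\varphi_r'>0$ there. Moreover:

1. Fix $r$. Near any point of the form
$$\lambda=\varphi_r(s)+i\tau,\qquad s\in\mathcal O_r,\qquad|V_x(s)-V_y(s)|<\tau<V_x(s)+V_y(s),\tag{1}$$
the empirical eigenvalue distribution of $J_r$ converges vaguely in probability. The limit has density
$$\frac1{2\pi b^2r\,\varphi_r'(s)}$$
at the point (1).
2. Let $\mathcal Z$ be a compact set of pairs $(r,\lambda)$ with $r>0$, $\operatorname{Im}\lambda>0$ and $\operatorname{Re}\lambda<\gamma(r)$. W.h.p., $\lambda-J_r$ is invertible for all $(r,\lambda)\in\mathcal Z$.

So each point where the two players' broadened spectra overlap produces a band of oscillations with damping $\varphi_r(s)$.

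### 5.3 Effective curvatures

Write $2\varphi_r=c_x+c_y$, where $c_x=2u_x-s$ and $c_y=2u_y-s$. These two terms are weighted averages of the players' curvatures.

**Lemma 5.3.** For either player and $s\in\mathcal K$,
$$2u-s=\int c\,w(c)\,d\nu(c)+(1-P(\zeta))\,u,\qquad w(c)=\frac t{|\zeta-c|^2},\tag{2}$$
and this number lies in the convex hull of $\Lambda$. If $t_x\ge16L^2$, then uniformly on $\mathcal K_x$,
$$|c_x-\bar c|\le\frac{16\sigma^2}{\sqrt{t_x}},\qquad c_x=\bar c+\frac{2\sigma^2u_x}{t_x}+O(1/t_x),\qquad|\zeta_x|\le\sqrt{t_x}+L.\tag{3}$$

The exponent $2/3$ comes from (3). The least damped oscillation has $u_x\approx-\sqrt{t_x}$, so it favors the min player's negative curvature by an amount of order $r^{-1/2}$. The max player must offset this with damping $r\mu$.

## 6 An explicit example

Take $\alpha=1/5$, $b^2=5$, $L=4$ and $C=-\frac15I$. Let $\nu_A$ be the semicircle law on $[0,4]$, with $\Lambda_A=[0,4]$ and $\Lambda_C=\{-\frac15\}$. The smallest eigenvalue $\mu$ may vanish arbitrarily fast.

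The extreme singular values of $B$ tend to $1$ and $3$. Hence
$$S_\delta\succeq\left(\frac{1-o(1)}{4+\delta}-\frac15\right)I,\tag{4}$$
and Assumption 3.2 holds. Also $\Gamma>0$, by Theorem 4.2(4).

Here $t_x=r$ and $t_y=4r$, and both free convolutions are semicircle laws. The interval $\mathcal K_x$ has center $-\frac15$ and radius $2\sqrt r$. The interval $\mathcal K_y$ has center $2r$ and radius $2\sqrt{r^2+4r}$. On their intersection, Fact 3.3 gives
$$2\varphi_r(s)=-\frac15+\frac{r(s+8)}{r+4}.$$
Since $s\ge-4$ on $\mathcal K_y$, we have $\gamma(r)>0$ for $r\ge1$.

At the left endpoint of $\mathcal K_x$, the displayed expression has the sign of
$$\frac{r(4-\sqrt r)}{r+2}-\frac15.$$
This function increases on $[0,1]$ and vanishes at $r_0\approx0.1156$. For $r$ near $r_0$, that endpoint is interior to $\mathcal K_y$. Therefore $r_-=r_+=r_0$, and $r^*\to r_0$ in probability. By Theorem 4.4, equal stepsizes converge locally at a rate independent of $\kappa$.

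Now rotate $B$ on the right so that its top right singular vector becomes the eigenvector of $A$ for $\mu$. This preserves the singular values of $B$ and the bound (4). But $J_r$ now has an invariant plane on which its trace is $r\mu-\frac15$. Hence $r^*\ge\kappa/20$.

## 7 Conclusion

Under random coupling, the ratio that GDA needs is set by weighted averages of the players' curvatures. It is bounded independently of $\kappa$ whenever the min player's average curvature is positive or the max player has only a vanishing fraction of flat directions. This gives a rigorous setting in which ratios of order one succeed at arbitrarily ill-conditioned equilibria that are not Nash.

We have not tested whether the Hessians of trained GANs follow this model. The borderline case $\Gamma=0$, the tangencies of Remark 2, and sharp thresholds for correlated couplings remain open.

## A Proofs of the finite-dimensional results

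### A.1 Proof of Lemma 5.1

1. By Li et al. (2022), applied with $\max\{L,\|B\|\}$ in place of $L$, the ratio $r^*$ is finite. Stability is an open condition, so $J_{r^*}$ is not stable. It is a limit of stable matrices, so it has an eigenvalue on the imaginary axis. That eigenvalue is nonzero because $\det J_r=\det(rA)\det S_0\ne0$.

2. The eigenvalue equations are
$$Cx+\sqrt r\,By=\lambda x,\qquad\sqrt r\,B^\top x=(rA-\lambda)y.\tag{5}$$
With $g=\sqrt r\,x^*By$, they give
$$x^*Cx+g=\lambda\|x\|^2,\qquad r\,y^*Ay-\bar g=\lambda\|y\|^2.$$
Taking imaginary parts shows $\|x\|=\|y\|$. After normalization, $\operatorname{Im}\lambda=\operatorname{Im}g$, which gives the bound. Adding the real parts gives the identity.

3. For $d\ge0$ we have $|d-\lambda|^2\le d^2+|\lambda|^2\le(d+\theta)(d+|\lambda|^2/\theta)$. By (5),
$$x^*B\Big(A+\frac{|\lambda|^2}{r\theta}\Big)^{-1}B^\top x=\sum_j\frac{|ra_j-\lambda|^2}{ra_j+|\lambda|^2/\theta}\,|y_j|^2\le r\,y^*Ay+\theta.$$
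Add $x^*Cx$ and use part 2. For the last assertion, take $\theta=\delta$ and note that $S_\epsilon$ decreases in $\epsilon$.

4. Put $e=\|B\|^2/(r\theta^2)$ and $\lambda=i\tau$. By (5) and part 2, for $j\in\mathcal I$,
$$ra_j|y_j|^2=\frac{|B_j^\top x|^2}{a_j\big(1+\tau^2/(ra_j)^2\big)}\ge\frac{|B_j^\top x|^2}{a_j(1+e)}.$$
So $0\ge x^*Cx+x^*(\tilde S-C)x/(1+e)$. This rearranges to $x^*\tilde Sx\le-e\,x^*Cx\le eL$. ∎

### A.2 Proof of Theorem 4.1

We show that the equilibrium remains Stackelberg when the $k$ flattest directions are deleted. Let
$$\tilde S=C+\sum_{j>k}B_jB_j^\top/a_j,\qquad n'=\lceil n/2\rceil.$$
Let $\mathcal E$ be the span of the lowest $n'$ eigenvectors of $\tilde S$, and let $v$ be a lowest unit eigenvector among them. Both depend only on $(B_j)_{j>k}$.

Condition on these columns. The projections onto $\mathcal E$ of the other $k'=\min\{k,m\}$ columns span a uniformly random $k'$-dimensional subspace $\mathcal F\subset\mathcal E$. Let $\xi$ be the squared length of the projection of $v$ onto $\mathcal F$. If $k'=0$, then $\xi=0$. Otherwise, Dasgupta and Gupta (2003, Lemma 2.2) give
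$$\mathbb P(\xi\ge qk'/n')\le\exp\big(\tfrac{k'}2(1-q+\log q)\big)\qquad(q>1).$$
Choose $q$ so that $qk'/n'=1/(4\kappa_x\bar\kappa)$. Then $q\ge4$, so $1-q+\log q\le-0.4q$. Hence $\xi<1/(4\kappa_x\bar\kappa)$ outside an event of the stated probability.

Now suppose also that $\|B\|\le L$ and $S_0\succeq\mu_xI$. On the orthogonal complement of $\{B_j:j\le n/2\}$, the form $\tilde S$ is at most $L+L\bar\kappa\le2L\bar\kappa$. This complement has dimension at least $n'$, so the same bound holds on $\mathcal E$ by Courant–Fischer.

Let $x$ be the normalized projection of $v$ onto $\mathcal E\cap\mathcal F^\perp$. It is orthogonal to $B_1,\dots,B_{k'}$, and $\langle x,v\rangle^2=1-\xi$. Therefore
$$\mu_x\le x^\top S_0x=x^\top\tilde Sx\le(1-\xi)\lambda_{\min}(\tilde S)+2L\bar\kappa\,\xi.$$
The last term is at most $\mu_x/2$, so $\tilde S\succeq\frac{\mu_x}2I$.

If $r^*>0$, Lemma 5.1(1) and (4), with $\theta=L/\kappa_k$, give $\mu_x/2\le L\kappa_k^2/r^*$. This is the first claim. For the second, put $e=\delta\kappa_k/L=\mu_x/(8L)\le1/8$. Then
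$$S_\delta\succeq C+\frac{\tilde S-C}{1+e}=\frac{\tilde S+eC}{1+e}\succeq\frac{\mu_x}3I\succ\delta I.\qquad∎$$

## B Analysis of the spectral properties

### B.1 Tools

Put $h^2=b^2r/N$ and $X=\operatorname{diag}(C,rA)$. Write $J_r=X+\sum_kg_kY_k$, where the $g_k$ are independent standard Gaussians, $k=(i,j)$, and
$$Y_k=h\,(e_ie_{n+j}^\top-e_{n+j}e_i^\top).$$
For a block diagonal matrix $Z=\operatorname{diag}(Z_1,Z_2)$,
$$\mathcal S(Z):=\sum_kY_k^\top ZY_k=h^2\operatorname{diag}\big((\operatorname{tr}Z_2)I_n,\ (\operatorname{tr}Z_1)I_m\big).\tag{6}$$
For $T=\lambda-J_r$, define the Hermitization
$$\mathcal H=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}=\mathcal H_0+\sum_kg_k\,E\otimes Y_k,\qquad E=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Define $J_{\rm free}$ and $\mathcal H_{\rm free}$ by replacing $g_k$ with free semicircular elements $\ell_k+\ell_k^*$. Here the $\ell_k$ are creation operators on the full Fock space, so $\ell_k^*\ell_l$ is $1$ for $k=l$ and $0$ otherwise. For $\epsilon>0$, let $G_{\rm free}$ be the $2N\times2N$ matrix obtained by applying the vacuum state to the entries of $(i\epsilon-\mathcal H_{\rm free})^{-1}$.

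We have $\|\mathbb E(\mathcal H-\mathcal H_0)^2\|=O(1)$, and the covariance matrix of the entries of $\mathcal H$ has norm $O(1/N)$. Theorems 2.1 and 2.8 of Bandeira et al. (2023) therefore give the following.

**(T1)** W.h.p., the spectrum of $\mathcal H$ lies within $O(N^{-1/4}\log^{3/4}N)$ of that of $\mathcal H_{\rm free}$.

**(T2)** $\|\mathbb E(i\epsilon-\mathcal H)^{-1}-G_{\rm free}\|\le K/(N\epsilon^5)$, uniformly in $\lambda$.

We use two more published results.

**(T3)** (Helton et al., 2007.) $G_{\rm free}$ is the unique solution with negative definite imaginary part of
$$G^{-1}=i\epsilon-\mathcal H_0-\sum_k(E\otimes Y_k)\,G\,(E\otimes Y_k).$$

**(T4)** (Carbery and Wright, 2001.) A nonzero real polynomial $\Pi$ of degree at most two in Gaussian variables satisfies $\mathbb P\big(|\Pi|\le\epsilon(\mathbb E\Pi^2)^{1/2}\big)\le K\sqrt\epsilon$, with $K$ universal. This extends to complex coefficients by applying it to the real or imaginary part, whichever has larger second moment.

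We also use the Marchenko–Pastur law and the classical limits of the extreme singular values of Gaussian matrices. In particular, $\|B\|\le2b$ w.h.p.

### B.2 Proof of Theorem 5.2(2)

Fix $r$. Call $\lambda$ *regular* if there are $\omega_x\notin\Lambda_x$ and $\omega_y\notin\Lambda_y$ with
$$\omega_x=\lambda+F_y(\omega_y),\qquad\omega_y=\lambda+F_x(\omega_x),\qquad pq<1,\tag{7}$$
where $p=P_x(\omega_x)$ and $q=P_y(\omega_y)$.

**Step 1: every point of $\Omega=\{\operatorname{Im}\lambda>0,\ \operatorname{Re}\lambda<\gamma(r)\}$ is regular.**

Write $\tau=\operatorname{Im}\lambda$. For large $\tau$, the equations define a contraction on $\{\operatorname{Im}\omega_x,\operatorname{Im}\omega_y\ge\tau/2\}$, and its fixed point has $pq<1$. The regular set is open by the implicit function theorem, since $|F_x'F_y'|\le pq<1$. As $\Omega$ is connected, it remains to show that the regular set is closed in $\Omega$.

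Take regular points converging to $\lambda\in\Omega$. With $v_x=\operatorname{Im}\omega_x$ and $v_y=\operatorname{Im}\omega_y$, the imaginary parts of (7) read $v_x=\tau-qv_y$ and $v_y=\tau-pv_x$. Hence
$$v_x(1-pq)=\tau(1-q),\qquad v_y(1-pq)=\tau(1-p).\tag{8}$$
The argument is symmetric in the players, so assume $p\ge q$ along a subsequence. Then $q<1$ and
$$v_x\ge\tau\,\frac{1-q}{1-q^2}\ge\frac\tau2.$$
Thus $|F_x|\le2t_x/\tau$ and $|F_y|\le\sqrt{t_y}$, so the solutions are bounded. Pass to a further subsequence, and let $\omega_x,\omega_y,p,q$ now denote the limits. They satisfy (8).

The functions $F_x$ and $P_x$ are continuous at the non-real point $\omega_x$. Fatou's lemma gives $P_y(\omega_y)\le q\le1$, so $\omega_y$ is not an atom of $\nu_y$. The integrands defining $F_y$ therefore converge almost everywhere. They are bounded in $L^2(\nu_y)$, so their integrals converge. Hence the two equations in (7) hold in the limit. If $\omega_y\notin\Lambda_y$, we also have $P_y(\omega_y)=q$.

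Suppose $\lambda$ is not regular. Then either $\omega_y\in\Lambda_y$, in which case $v_y=0$, or $pq=1$. In both cases (8) forces $p=1$. Consequently
$$s:=\omega_x+\omega_y-\lambda=H_x(\omega_x)=H_y(\omega_y)$$
is real. By Fact 3.3, $\omega_x=\zeta_x(s)$, and $\omega_y$ is $\zeta_y(s)$ or its conjugate.

We have $s\in\mathcal K_x$ because $p=1$. We have $s\in\mathcal K_y$ because either $\omega_y\in\Lambda_y$ or $P_y(\omega_y)=q=1$. Thus $\operatorname{Re}\lambda=\varphi_r(s)\ge\gamma(r)$, a contradiction.

**Step 2: at a regular point, $\|(\lambda-J_r)^{-1}\|\le K$ w.h.p.**

Let
$$G=\operatorname{diag}\big((\omega_x-C)^{-1},(\omega_y-rA)^{-1}\big),\qquad\mathcal L=\sum_kY_k\otimes\ell_k.$$
The matrix $G$ is bounded for large $N$. We have $J_{\rm free}=X+\mathcal L-\mathcal L^*$ and $\mathcal L^*Z\mathcal L=\mathcal S(Z)$. By (6) and (7), $G^{-1}-\mathcal S(G)=\lambda-X+o(1)$ in norm. Therefore
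$$(1+\mathcal L^*G)\,G^{-1}\,(1-G\mathcal L)=G^{-1}-\mathcal S(G)-\mathcal L+\mathcal L^*=\lambda-J_{\rm free}+o(1).$$
By (6) again,
$$\|G\mathcal L\|^2=\|\mathcal S(G^*G)\|\to\max\{p,q\},$$
$$\|(G\mathcal L)^2\|^2=\|\mathcal S(G^*\mathcal S(G^*G)G)\|\to pq<1.$$
The same limits hold for $\mathcal L^*G=(G^*\mathcal L)^*$. The identity $(1-Z)^{-1}=(1+Z)(1-Z^2)^{-1}$ shows that both outer factors have uniformly bounded inverses. Hence so does $\lambda-J_{\rm free}$ for large $N$.

The spectrum of $\mathcal H_{\rm free}$ therefore avoids a fixed neighborhood of zero, and (T1) gives the claim.

Finally, on the event $\|B\|\le2b$, the matrix $\lambda-J_r$ is locally Lipschitz in $(r,\lambda)$, uniformly in $N$. Each point of $\mathcal Z$ thus has a fixed neighborhood on which invertibility holds w.h.p. Finitely many of these cover $\mathcal Z$. ∎

### B.3 The least singular value

**Lemma B.1.** For fixed $r$, uniformly for $\lambda$ in a compact subset of the upper half-plane,
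$$\mathbb E\|(\lambda-J_r)^{-1}\|^{1/8}\le KN^2.$$

*Proof.* Put $W=\sqrt r\,B$. The complex symmetric matrix
$$Q=\begin{pmatrix}C-\lambda&W\\W^\top&\lambda-rA\end{pmatrix}$$
has the same singular values as $\lambda-J_r$. It and its principal submatrices are almost surely invertible, since their determinants are polynomials in $W$ that are nonzero at $W=0$.

Fix $i\le n$. Let $Q'$ be $Q$ without row and column $i$, and let $Z$ be the lower right $m\times m$ block of $Q'^{-1}$. The $i$th row $g$ of $W$ is $\mathcal N(0,h^2I_m)$ and independent of $Q'$. By the Schur complement formula, up to the order of coordinates,
$$Q^{-1}e_i=\frac{(1,\,-\xi,\,-Zg)}{\Pi(g)},\qquad\Pi(g)=C_{ii}-\lambda-g^\top Zg,$$
where $Q'(\xi,Zg)=(0,g)$. The first block row of this last equation gives $\|\xi\|\le\|W\|\,\|Zg\|/\operatorname{Im}\lambda$. Therefore
$$\|Q^{-1}e_i\|\le K(1+\|W\|)^2\,\frac{1+\|Z\|_F}{|\Pi(g)|}.$$
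Conditionally on $Q'$,
$$D^2:=\mathbb E_g|\Pi(g)|^2=|C_{ii}-\lambda-h^2\operatorname{tr}Z|^2+2h^4\|Z\|_F^2.$$
So $\|Z\|_F\le D/h^2$ and $\operatorname{Im}\lambda\le|C_{ii}-\lambda|\le(1+\sqrt m)D$. Hence $1+\|Z\|_F\le KND$.

By (T4), $\mathbb E(D/|\Pi|)^{1/4}\le K$. Since $\|W\|$ has bounded moments, Cauchy–Schwarz gives $\mathbb E\|Q^{-1}e_i\|^{1/8}\le KN^{1/8}$. The case $i>n$ follows by exchanging the blocks. Now use $\|Q^{-1}\|^{1/8}\le\sum_i\|Q^{-1}e_i\|^{1/8}$. ∎

### B.4 Proof of Theorem 5.2(1)

**Step 1: the profile is increasing.**

Where $V>0$ we have $P(\zeta)=1$, and therefore
$$|1-H'(\zeta)|\le1,\qquad\operatorname{Re}H'(\zeta)=2tV^2\int|\zeta-c|^{-4}d\nu(c)>0.$$
So $\zeta$ is smooth there, and $u'=\operatorname{Re}(1/H'(\zeta))\ge1/2$. Equality requires $(\zeta-c)^{-2}$ to have constant argument $\nu$-almost everywhere, which makes $\nu$ a point mass. By Assumption 3.1(2), $\varphi_r'=u_x'+u_y'-1>0$ on $\mathcal O_r$. In particular, (1) locally defines $s$ as a smooth function of $\operatorname{Re}\lambda$.

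**Step 2: reduction to scalar equations.**

For $w>0$, define
$$F(\omega,w)=t\int\frac{(\bar\omega-c)\,d\nu(c)}{|\omega-c|^2+w^2},\qquad P(\omega,w)=t\int\frac{d\nu(c)}{|\omega-c|^2+w^2},$$
and consider the system
$$\begin{aligned}\omega_x&=\lambda+F_y(\omega_y,w_y),&\qquad w_x&=\epsilon+w_yP_y(\omega_y,w_y),\\\omega_y&=\lambda+F_x(\omega_x,w_x),&\qquad w_y&=\epsilon+w_xP_x(\omega_x,w_x).\end{aligned}\tag{9}$$
Its *finite version* uses the empirical spectral measures, with $t_x=nh^2$ and $t_y=mh^2$.

Given a solution of the finite version with $w_x,w_y>0$, put $G=\sum_jG_j\otimes e_je_j^\top$, where
$$G_j=\frac{-1}{|\omega-X_{jj}|^2+w^2}\begin{pmatrix}iw&\omega-X_{jj}\\\bar\omega-X_{jj}&iw\end{pmatrix}.$$
Here $(\omega,w)$ belongs to the player who owns coordinate $j$. We have
$$G_j^{-1}=\begin{pmatrix}iw&X_{jj}-\omega\\X_{jj}-\bar\omega&iw\end{pmatrix},$$
so $G$ has negative definite imaginary part. By (6), the sum in (T3) equals $\sum_jEG_jE^{-1}\otimes\mathcal S(e_je_j^\top)$. Its block at a coordinate of $x$ is
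$$\begin{pmatrix}-iw_yP_y&F_y\\\overline{F_y}&-iw_yP_y\end{pmatrix},$$
and symmetrically at a coordinate of $y$. So (9) is exactly the equation in (T3), and $G=G_{\rm free}$ for $\epsilon>0$.

**Step 3: an explicit solution at $\epsilon=0$.**

Condition (1) says that $V_x,V_y,\tau$ are the sides of a nondegenerate triangle. Let $w>0$ be its height over the side $\tau$. There are real $v_x,v_y$ with
$$v_x+v_y=\tau,\qquad v_x^2+w^2=V_x^2,\qquad v_y^2+w^2=V_y^2.$$
Set $\omega_x=u_x+iv_x$, $\omega_y=u_y+iv_y$ and $w_x=w_y=w$. For both players, $P=1$ and $F=s-u-iv$. These values solve (9), and
$$F_x+F_y=s-\lambda.\tag{10}$$

**Step 4: this solution is nondegenerate.**

Let dots denote a vector in the kernel of the derivative of (9) with respect to its six real unknowns. The equations for $w_x,w_y$ give $\dot P_x+\dot P_y=0$. The imaginary parts of the other two equations give
$$\dot v_x+\dot v_y=-v_y\dot P_y=-v_x\dot P_x.$$
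Since $v_x+v_y=\tau>0$, we get $\dot P_x=\dot P_y=0$. It follows that $\dot w_x=\dot w_y$ and $\dot v_x=-\dot v_y$.

For each player put $z=u+i\sqrt{v^2+w^2}$, which equals $\zeta(s)$ at our solution. Then $P(\omega,w)=P(z)$ and $u+\operatorname{Re}F(\omega,w)=\operatorname{Re}H(z)$. Because $P=1$ and $\dot P=0$, the variation $H'(z)\dot z$ is real. The real parts of (9) now give
$$H_x'\dot z_x=H_y'\dot z_y=\dot u_x+\dot u_y=:\dot s.$$
Hence $\dot s=(u_x'+u_y')\dot s=(1+\varphi_r')\dot s$. By Step 1, $\dot s=0$, so $\dot z_x=\dot z_y=0$. The imaginary parts of these last equations read
$$v_x\dot v_x+w\dot w_x=0=-v_y\dot v_x+w\dot w_x.$$
They force all remaining variations to vanish.

Near this solution, the finite version of (9) converges to (9) uniformly, together with its derivatives. The implicit function theorem with parameters therefore gives a closed disc $\mathcal U$ in the upper half-plane, centered at the given point, with the following property. For $\lambda\in\mathcal U$, small $\epsilon\ge0$ and large $N$, the finite version has a solution with $w_x,w_y>0$. As $N\to\infty$ and $\epsilon\to0$, this solution converges to that of Step 3, uniformly on $\mathcal U$.

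**Step 5: passage to eigenvalues.**

Take $\epsilon=N^{-1/10}$ and define
$$\Phi_\epsilon(\lambda)=\frac1N\log\det(TT^*+\epsilon^2),\qquad M(\epsilon)=\frac{\epsilon^2}N\operatorname{tr}(TT^*+\epsilon^2)^{-1}.$$
The $(1,1)$ and $(2,1)$ blocks of $(i\epsilon-\mathcal H)^{-1}$ have normalized traces $-iM(\epsilon)/\epsilon$ and $-\partial_\lambda\Phi_\epsilon$. By the Gaussian Poincaré inequality, their variances are $O(N^{-2}\epsilon^{-4})$. So (T2), Steps 2–4 and (10) give, uniformly on $\mathcal U$,
$$\mathbb EM(\epsilon)=O(\epsilon),\qquad\mathbb E\Big|\partial_\lambda\Phi_\epsilon-\frac{s-\lambda}{b^2r}\Big|\to0.\tag{11}$$

Put $\epsilon'=N^{-24}$. The function $M$ is increasing, and $\partial_\epsilon\Phi_\epsilon=2M(\epsilon)/\epsilon$. Using $\log(1+a)\le16a^{1/16}$, we get
$$0\le\Phi_\epsilon-\Phi_0\le2M(\epsilon)\log(\epsilon/\epsilon')+16\big(\epsilon'\|T^{-1}\|\big)^{1/8}.$$
By (11) and Lemma B.1, the expectation of the right side tends to zero uniformly on $\mathcal U$.

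The empirical eigenvalue distribution is $\pi^{-1}\partial_{\bar\lambda}\partial_\lambda\Phi_0$ in the sense of distributions. Test it against a smooth function supported in the interior of $\mathcal U$, replace $\Phi_0$ by $\Phi_\epsilon$, and use (11). The limit in probability has density
$$\frac1\pi\,\partial_{\bar\lambda}\frac{s-\lambda}{b^2r}=\frac1{2\pi b^2r\,\varphi_r'(s)}.\qquad∎$$

### B.5 Proof of Lemma 5.3

The real part of $H(\zeta)=s$ is $s=u+\int(u-c)w(c)\,d\nu(c)$. Since $\int w\,d\nu=P(\zeta)$, this gives (2). If $P(\zeta)<1$ and $s\in\mathcal K$, then $u=\zeta\in\Lambda$. So (2) is always a convex combination of points of $\Lambda$.

Now let $t=t_x\ge16L^2$. Every point of $[-L,L]$ has $P>1$, so $P(\zeta)=1$ on $\mathcal K_x$. Because $\int w\,d\nu_C=1$, some $c\in[-L,L]$ has $|\zeta-c|=\sqrt t$. This bounds $|\zeta|$, and it shows that $\big||\zeta-c|-\sqrt t\big|\le2L$ throughout $[-L,L]$. On that interval,
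$$w'(c)=\frac{2t(u-c)}{|\zeta-c|^4}$$
therefore satisfies $|w'|\le16/\sqrt t$ and $w'=2u/t+O(1/t)$. The other two estimates in (3) follow from
$$c_x-\bar c=\frac12\iint(c-c')\big(w(c)-w(c')\big)\,d\nu_C(c)\,d\nu_C(c').\qquad∎$$

## C Proofs of the results on the critical ratio

### C.1 Large ratios

Theorem 5.2 controls compact ranges of $r$. Since $\kappa$ may grow arbitrarily fast, we also need to control all large ratios at once.

**Lemma C.1.** Under Assumptions 3.1 and 3.2, suppose $\Gamma>0$. There is $R<\infty$ such that, w.h.p., no $J_r$ with $r\ge R$ has a nonzero imaginary eigenvalue.

*Proof.* Choose $\theta_1>0$, not an atom of $\nu_A$, such that
$$\Gamma_1:=\bar c+\beta b^2\int_{a>\theta_1}\frac{d\nu_A(a)}a>0.$$
Put $\tilde S=C+\sum_{a_j>\theta_1}B_jB_j^\top/a_j$. Then $n^{-1}\operatorname{tr}\tilde S\to\Gamma_1$ in probability. We work on the event where $\|B\|\le2b$ and $S_\delta\succ\delta I$. On it, $\|\tilde S\|\le L+4b^2/\theta_1$.

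We will choose a small $\rho>0$, then a non-atom $\theta\in(0,\theta_1)$, and then $R$. Let $\hat B$ consist of the columns with $a_j\le\theta$. It is independent of $\tilde S$.

Suppose $J_r$ has an eigenvalue $i\sqrt r\,\xi$ with $\xi>0$, and let $(x,y)$ be a normalized eigenvector. Lemma 5.1 gives
$$\delta<\xi\le2b,\qquad r\,y^*Ay\le L,\qquad x^*\tilde Sx\le\frac{4b^2L}{r\theta_1^2}.\tag{12}$$
Let $\hat y$ consist of the coordinates of $y$ with $a_j\le\theta$. The remaining coordinates have total squared norm at most $L/(r\theta)$. So (5) yields
$$\|\hat B^\top x+i\xi\hat y\|\le\sqrt{\theta L},\qquad\|\hat B\hat y-i\xi x\|\le\frac L{\sqrt r}+2b\sqrt{\frac L{r\theta}}.$$
For $\theta$ small and then $R$ large, these imply $\|(\hat B\hat B^\top-\xi^2)x\|\le\rho^2$ whenever $r\ge R$. Thus $x$ lies within distance $\rho$ of the spectral subspace of $\hat B\hat B^\top$ for the window $[\xi^2-\rho,\xi^2+\rho]$.

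For small $\rho$, every such window lies in one of finitely many fixed intervals of length $4\rho$ inside $[\delta^2/2,\infty)$. The Marchenko–Pastur density of $\hat B\hat B^\top$, with eigenvalue counts divided by $N$, is at most $1/(2\pi a)$ at $a>0$, whatever the proportion of retained columns. So w.h.p. each of these intervals has a spectral subspace of dimension at most $K\rho n$, with $K$ independent of $\rho$ and $\theta$.

Given its dimension, each such subspace is uniformly distributed and independent of $\tilde S$. Apply concentration on the sphere to a $1/4$-net of its unit sphere, which has at most $9^{K\rho n}$ points. W.h.p., the compression of $\tilde S-n^{-1}\operatorname{tr}\tilde S$ to each of the finitely many subspaces has norm $O(\sqrt\rho)$. Therefore
$$x^*\tilde Sx\ge\Gamma_1-O(\sqrt\rho)-o(1),$$
with an implied constant independent of $\theta$ and $r$. For $\rho$ small and $R$ large, this contradicts (12). None of the events used depends on $r$. ∎

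### C.2 Proof of Theorem 4.2

*Part 1.* Choose $r'>r$ and $s\in\mathcal O_{r'}$ with $\varphi_{r'}(s)<0$. The range of $\tau$ in (1) is nonempty. By Theorem 5.2(1), w.h.p. a positive fraction of the eigenvalues of $J_{r'}$ has negative real part. Hence $r^*\ge r'$.

*Part 2.* Let $r$ be large and $s\in\mathcal K_x\cap\mathcal K_y$. From (3) and $|\zeta-s|\le\sqrt t$, we get $|\zeta_y|\le K\sqrt r$. The last term of (2) is nonnegative for the max player, so
$$c_y\ge\beta b^2\int\frac{a\,d\nu_A(a)}{(a+K/\sqrt r)^2}.$$
Monotone convergence and (3) give $\liminf_{r\to\infty}2\gamma(r)\ge\Gamma>0$. Thus $r_+<\infty$.

Now fix $r>r_+$ and suppose $r^*\ge r$. By Lemmas 5.1 and C.1, outside an event of vanishing probability, $J_{r^*}$ has an eigenvalue $i\tau$ such that $(r^*,i\tau)$ lies in the compact set
$$\{(r',i\tau):\ r\le r'\le R,\ \ \delta\sqrt{r'}\le\tau\le2b\sqrt{r'}\}.$$
On this set $\gamma(r')>0$, so Theorem 5.2(2) excludes such an eigenvalue w.h.p.

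*Part 4.* The case $\bar c>0$ is immediate. Taking normalized traces in Assumption 3.2 gives
$$\bar c+\beta b^2\int\frac{d\nu_A(a)}{a+\delta}\ge\delta.$$
If $\nu_A(\{0\})=0$, the left side is at most $\Gamma$.

*Part 3.* By part 4, $\nu_A$ has an atom at zero. Choose $s=s(r)$ with $u_y(s)=0$. Since $P_y(0)=\infty$, we have $0<V_y^2\le t_y$. As $r\to\infty$,
$$s=\operatorname{Re}H_y(iV_y)=-\beta b^2\int\frac{a\,d\nu_A(a)}{a^2+V_y^2/r^2}\ \longrightarrow\ \bar c-\Gamma,$$
which is finite.

Suppose $V_x(s)=0$ for a large $r$. Then $P_x(u_x)\le1$ forces $|u_x|\ge\sqrt{t_x}-L>L$. Hence $|s|=|H_x(u_x)|\ge\sqrt{t_x}-L$, which contradicts the boundedness of $s$. So $s\in\mathcal O_r$ for all large $r$. By (3),
$$2\varphi_r(s)=c_x-s\to\Gamma<0.$$
Hence $r_-=\infty$. ∎

### C.3 Proof of Corollary 4.3

For every $A$ we have $c_y\ge0$ on $\mathcal K_y$. So (3) gives $2\gamma(r)\ge\bar c-16\sigma^2/\sqrt{t_x}$ whenever $t_x\ge16L^2$. This proves the bound for $\bar c>0$.

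Now let $A=\mu I$ and $\alpha<1/2$. Since $\lambda_{\min}(BB^\top)\to b^2(\sqrt\beta-\sqrt\alpha)^2>0$, Assumption 3.2 holds for small $\mu$. Also $\Gamma=\bar c+\beta b^2/\mu>0$ for small $\mu$.

The set $\mathcal K_y$ is the interval with center $r\mu$ and radius $2\sqrt{t_y}$. On it $c_y=r\mu$, and $V_y>0$ in its interior. If $r\mu>2L$, then $\gamma(r)>0$ because $c_x\ge-L$. So let $r$ be large with $r\mu\le2L$. By (3), every $s\in\mathcal K_x\cap\mathcal K_y$ satisfies
$$2\varphi_r(s)\ge\bar c+r\mu-\frac{2\sigma^2}{\sqrt{t_x}}-O(1/r).$$

For a matching value, choose $s$ with $u_x(s)=-\sqrt{t_x}+2L$. Then $P_x(u_x)>1$, so $V_x(s)>0$. Also $s=2u_x-c_x=-2\sqrt{t_x}+O(1)$. This point is interior to $\mathcal K_y$ because $\beta>\alpha$. So $s\in\mathcal O_r$, and by (3) it attains the lower bound up to $O(1/r)$.

Therefore both $2\gamma(r)$ and $2\gamma^\circ(r)$ equal
$$\bar c+r\mu-\frac{2\sigma^2}{b\sqrt{\alpha r}}+O(1/r),$$
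uniformly in $\mu$ over this range. Put $r_1=|\bar c|/\mu$ if $\bar c<0$, and $r_1=(2\sigma^2/(\sqrt\alpha\,b\mu))^{2/3}$ if $\bar c=0$. For fixed $\epsilon\in(0,1)$ and small $\mu$, the expression is negative at $(1-\epsilon)r_1$ and positive for $r\ge(1+\epsilon)r_1$. Hence $r_\pm/r_1\to1$. ∎

## D Proof of Theorem 4.4

By Theorem 4.2, w.h.p. $J_r$ is stable and $\|J_r\|\le K$. Also $\gamma(r)>0$. Put
$$c_1=\min\{\delta/4,\ \delta\sqrt r/2,\ \gamma(r)/2\}.$$

Suppose a non-real eigenvalue has $0<\operatorname{Re}\lambda\le c_1$. Lemma 5.1(3) with $\theta=\delta/2$, together with Assumption 3.2, gives $|\lambda|^2>r\delta^2/2$. Hence $|\operatorname{Im}\lambda|>\delta\sqrt r/2$. So $\lambda$ or its conjugate lies in a fixed compact set that Theorem 5.2(2) excludes.

Thus, w.h.p., all non-real eigenvalues have real part greater than $c_1$. Every eigenvalue, real or not, then satisfies $|\lambda|^2\le K'\operatorname{Re}\lambda$ for a constant $K'$. For $\eta_x\le\eta_0:=1/(3K')$,
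$$\max\big\{|1-\eta_x\lambda|,\ |1-\eta_x\lambda+\eta_x^2\lambda^2|\big\}\le1-\eta_x\operatorname{Re}\lambda+\tfrac32\eta_x^2|\lambda|^2\le1-\tfrac12\eta_x\operatorname{Re}\lambda.\tag{13}$$
Both update maps are continuously differentiable, and their derivatives at $z^*$ have spectral radius below one. This proves part 1.

For part 2, it remains to bound the real eigenvalues away from zero. Let $\lambda\in(0,1]$ have a real unit eigenvector $(x,y)$. From (5),
$$x^\top S_\delta x=\lambda\|x\|^2-(\lambda+r\delta)\,y^\top(rA-\lambda)(rA+r\delta)^{-1}y.$$
Since $S_\delta\succ\delta I$, this gives $\|x\|^2+y^\top Ay\le K\lambda$.

Choose a non-atom $\theta>0$ with $\beta\nu_A([0,\theta])<\alpha$, and define $\hat B$ and $\hat y$ as in Lemma C.1. The coordinates of $y$ outside $\hat y$ have norm $O(\sqrt\lambda)$. By (5), $\|By\|=O(\sqrt\lambda)$, so $\|\hat B\hat y\|=O(\sqrt\lambda)$.

The ratio of columns to rows in $\hat B$ tends to a limit below one. Its least singular value is therefore bounded below w.h.p., and $\|\hat y\|=O(\sqrt\lambda)$. Hence
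$$1=\|x\|^2+\|y\|^2\le K\lambda.$$
All eigenvalues now have real part bounded below by a positive constant, and (13) completes the proof. ∎
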